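# Three Budgets but Not Four: Sharp Limits of Dependent Rounding for Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Swap rounding treats an exact number of units, respects given assignment probabilities, and for nonnegative outcomes never gives the inverse probability weighted estimator more variance than independent assignment. We determine how far this combination of guarantees, due to Yamin, Kennedy and Wilder, extends when every assignment must also meet $d\ge2$ further budgets. With $n$ units, the worst-case budget error has order $n^{1-1/d}$ for covariate-ordered swap rounding, $n^{1/2-1/(2d)}$ for the best adaptive swap rounding, and $n^{1/2-1/d}$ for the best design of any kind with the variance guarantee. We prove matching upper and lower bounds for all three rates. In particular, the treatment count and two further budgets can be met up to a constant, in polynomial time, although no form of swap rounding does so. With one more budget, no such design exists.

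## 1 Introduction

An experiment run inside a public program answers to two parties. The administrator needs every possible assignment to fit the available resources. The analyst needs the assignment probabilities to be honored, and wants assurance that the constraints have cost no precision. Yamin et al. (2025) showed that swap rounding satisfies both when the only resource is the number of treatments.

Programs often have several resources. Suppose that a clinic has a fixed number of doses, a fixed number of nursing hours and a fixed travel allowance, and that patients draw on the last two in different amounts. Since patients are indivisible, these two totals can only be met up to roughly the cost of one patient. The clinic would like to achieve that accuracy on every draw, however large the trial, and keep the statistical guarantees.

We show that this is possible, and that it becomes impossible if the clinic adds a fourth resource. More generally, we find the smallest budget error that can be guaranteed with $d$ budgets in addition to the count.

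| Class of designs | Error for $d\ge2$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Ordered swap rounding | $n^{1-1/d}$ | $n^{1/2}$ | $n^{2/3}$ |
| Any swap rounding | $n^{1/2-1/(2d)}$ | $n^{1/4}$ | $n^{1/3}$ |
| Any design with the variance guarantee | $n^{1/2-1/d}$ | $1$ | $n^{1/6}$ |

Thus the budget error of the covariate-ordered design of Yamin et al. can be improved by a factor of order $\sqrt n$, and by no more. The full improvement requires leaving swap rounding. Our design still moves probability within pairs, but it draws the directions jointly, so that they are pairwise independent and never add up to a large error.

Section 2 reviews earlier work and Section 3 states the main theorem. Section 4 treats general designs, and Section 5 treats swap rounding. Longer proofs are in the Supplementary Material.

## 2 Related Works

Rounding by transfers within pairs is the pivotal method of Deville and Tillé (1998) and the dependent rounding of Srinivasan (2001). Chekuri et al. (2010) extend it to matroids and control further linear constraints by concentration, hence with high probability rather than on every draw. Harris et al. (2022) handle several knapsack constraints with approximate negative correlation. The cube method (Deville and Tillé, 2004), rerandomization (Morgan and Rubin, 2012) and the Gram–Schmidt walk (Harshaw et al., 2024) balance many totals well, but they permit positive correlations. They therefore lack the exact variance guarantee studied here.

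The closest lower bound is due to Cytrynbaum (2026, Theorem 3.1). He shows that matched pairs have normalized excess variance of order at least $n^{-2/d}$ for linear outcomes, and he gives matching upper bounds for $d\ge3$. This corresponds to the last row of our table, for matched pairs and in mean square. Our Proposition 2 is a short extension of that lower bound to all designs with the variance guarantee. Our main contributions are to attain the rate on every draw for arbitrary probabilities, and to find the strictly larger rate of adaptive swap rounding.

We borrow several tools. Rounding one binary digit at a time comes from discrepancy theory (Lovász et al., 1986), and Doerr (2006) used it for negatively correlated rounding with cardinality constraints. Lemma 1 applies the separation and sampling argument of Austrin and Håstad (2011). Its scalar case with equal weights appears in Boppana et al. (2019). Steps perpendicular to the current error are familiar from the balancing games of Spencer (1977).

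## 3 Problem Formulation

There are $n$ units with probabilities $p_i\in(0,1)$ whose sum $B$ is an integer. Unit $i$ has a cost vector $c_i\in\mathbb R^d$ with Euclidean norm $|c_i|\le1$. For $q\in[0,1]^n$, let
$$X(q)=\sum_{i=1}^n(q_i-p_i)c_i$$
be the difference between actual and planned spending. We ask the following of a random assignment $A\in\{0,1\}^n$.

1. **Exact count:** $\sum_iA_i=B$ always.
2. **Exact marginals:** $\Pr(A_i=1)=p_i$ for every $i$.
3. **Variance guarantee:** for all nonnegative potential outcomes, the inverse probability weighted (IPW) estimator has variance at most its variance under independent assignment.

A law satisfying the first two conditions is a *design*. It is *safe* if it also satisfies the third. Its *budget error* is the maximum of $|X(A)|$ over its support.

### 3.1 Forms of Swap Rounding

A *swap process* starts from $q=p$ and reaches a binary vector in a bounded number of steps. Each step selects two units $i,j$ and replaces $(q_i,q_j)$ by $(q_i+\delta,q_j-\delta)\in[0,1]^2$. Here $\delta$ has mean zero given the past and the selected pair. The selection may be randomized and may depend on the whole history. All random choices take finitely many values.

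A swap is *full* if it always makes one of its two coordinates integral. Yamin et al. use full swaps. *Ordered swap rounding* fixes an order of the units and always makes a full swap between the first two fractional ones.

Let $\Delta_{\rm ord}$, $\Delta_{\rm swap}$ and $\Delta_{\rm safe}$ be the smallest budget errors attainable by ordered swap rounding, by swap processes and by safe designs, in the worst case over $(p,c)$. The order, process or design may depend on $(p,c)$.

**Theorem 1 (Optimal Budget Error).** *For every even $n$ and every $d\ge2$,*
$$\frac{n^{1-1/d}}{6\sqrt d}\le\Delta_{\rm ord}\le16\,n^{1-1/d},$$
$$\frac{n^{1/2-1/(2d)}}{64}\le\Delta_{\rm swap}\le66\,n^{1/2-1/(2d)},$$
$$\frac{n^{1/2-1/d}}{3}\le\Delta_{\rm safe}\le19\,n^{1/2-1/d}.$$
*The upper bounds also hold for odd $n$. The lower bounds hold with all $p_i=1/2$.*

The first line is Proposition 3 and the second is Theorem 4. The third follows from Proposition 2 and Theorem 2.

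### 3.2 Notations and Assumptions

Potential outcomes are fixed, and no lower bound on $p_i$ or $1-p_i$ is assumed. The letter $C$ denotes absolute constants that may change from line to line. A design is *negatively correlated up to order $r$* if, whenever $|S|\le r$,
$$\mathbb E\prod_{i\in S}A_i\le\prod_{i\in S}p_i,\qquad \mathbb E\prod_{i\in S}(1-A_i)\le\prod_{i\in S}(1-p_i).\tag{1}$$
Swap processes satisfy (1) for all $S$, because $\prod_Sq_i$ and $\prod_S(1-q_i)$ are concave functions of $\delta$ at every step.

For a set $U$ of even size, $\mu(U)$ is the minimum of $\sum|c_i-c_j|^2$ over perfect matchings of $U$. We use three standard geometric facts, justified in Appendix A.

- **(G1)** Among $m\ge2$ points in the unit ball of $\mathbb R^k$, some two are within distance $4m^{-1/k}$.
- **(G2)** That ball contains $m$ points with mutual distances at least $m^{-1/k}$.
- **(G3)** $\mu(U)\le8$ if $d=2$, and $\mu(U)\le24|U|^{1-2/d}$ if $d\ge3$.

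## 4 Methodology

### 4.1 IPW Estimator

The IPW estimator is
$$\hat\tau=\frac1n\sum_i\left(\frac{A_iY_i(1)}{p_i}-\frac{(1-A_i)Y_i(0)}{1-p_i}\right).$$
Up to a constant, it equals $n^{-1}\sum_iA_iM_i$ with $M_i=Y_i(1)/p_i+Y_i(0)/(1-p_i)$. Its variance exceeds the variance under independent assignment by
$$\frac1{n^2}\sum_{i\ne j}M_iM_j\operatorname{cov}(A_i,A_j).$$
Nonnegative outcomes produce exactly the nonnegative vectors $M$, including those supported on two units. This gives the following characterization.

**Proposition 1 (Safe Designs).** *A design is safe if and only if $\operatorname{cov}(A_i,A_j)\le0$ for all $i\ne j$.*

### 4.2 A Lower Bound for All Safe Designs

For a safe design, put $w_{ij}=-\operatorname{cov}(A_i,A_j)\ge0$. Since the count is constant, $\sum_{j\ne i}w_{ij}=p_i(1-p_i)$. Expanding the square gives the Sen–Yates–Grundy identity
$$\mathbb E|X(A)|^2=\sum_{i<j}w_{ij}|c_i-c_j|^2.\tag{2}$$
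Every term is nonnegative, so there can be no cancellation.

**Proposition 2 (Unavoidable Error).** *Let $h_i=\min_{j\ne i}|c_i-c_j|$. Every safe design satisfies*
$$\mathbb E|X(A)|^2\ge\tfrac12\sum_ip_i(1-p_i)h_i^2.$$
*If all $p_i=1/2$, it also satisfies $\mathbb E|X(A)|^2\ge\mu(\{1,\dots,n\})/4$.*

*Proof.* For the first claim, use $|c_i-c_j|^2\ge(h_i^2+h_j^2)/2$ in (2).

For the second, the weights $4w_{ij}$ sum to one at each unit. If $|U|$ is odd, then $\sum_{i\in U}A_i$ is an integer whose mean is half an odd integer. Hence
$$\sum_{i\in U,\,j\notin U}4w_{ij}=4\,\mathbb V\Big(\sum_{i\in U}A_i\Big)\ge1.$$
By the theorem of Edmonds (1965), nonnegative weights with these two properties are a convex combination of perfect matchings. Now apply (2). ∎

With $p_i=1/2$ and the points of (G2), we obtain $\mathbb E|X(A)|^2\ge n^{1-2/d}/8$. This proves the lower bound on $\Delta_{\rm safe}$.

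The obstruction also occurs for typical costs. If the $c_i$ are independent and uniform on the ball, a union bound gives $\Pr(h_i\ge(2n)^{-1/d})\ge1/2$. The mean square error is then at least of order $n^{1-2/d}$ whenever the $p_i$ are bounded away from 0 and 1.

It also persists when budgets are only spending caps. Take $d=3$ and cap each of $X_1$, $X_2$, $X_3$ and $-(X_1+X_2+X_3)$ by $D$. Then $|X_k|\le3D$ for each $k$, so $D$ must be at least of order $n^{1/6}$. These four costs can be made nonnegative by adding constants, since the count is fixed.

### 4.3 A Design That Attains the Bound

When $p_i=1/2$, matched pairs have the right mean square error. Their budget error is large because all the coins may point the same way. Rejecting such draws can create positive correlations. However, we can remove those draws and reweight the others without changing any covariance.

**Lemma 1 (Bounded Signs).** *Let $v_1,\dots,v_m\in\mathbb R^d$ and $r\ge2$. There are $r$-wise independent uniform signs $z_1,\dots,z_m$ such that, always,*
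$$\Big|\sum_tz_tv_t\Big|^2\le(4r+6)\sum_t|v_t|^2.$$
*For $r=2$ and rational input, they can be sampled exactly in expected polynomial time.*

To handle general probabilities, we apply the lemma once for each binary digit.

**Algorithm 1.**

1. Set $L=\lceil\log_2(10n)\rceil$. Round the fractional parts of the numbers $2^Lp_i$ by full swaps, obtaining bits $A_i'$. Set $q_i=2^{-L}(\lfloor2^Lp_i\rfloor+A_i')$.
2. For $l=L,L-1,\dots,1$:
   - Let $U_l=\{i:2^lq_i\text{ is odd}\}$, and find a matching $(i_t,j_t)_t$ attaining $\mu(U_l)$.
   - Draw signs from Lemma 1 with $r=2$ and $v_t=c_{i_t}-c_{j_t}$.
   - For every $t$, add $2^{-l}z_t$ to $q_{i_t}$ and subtract it from $q_{j_t}$.
3. Return $A=q$.

This is not a swap process, because a sign need not have mean zero given all the earlier signs.

**Theorem 2 (Optimal Safe Design).** *Algorithm 1 is a safe design, and it runs in expected polynomial time on rational input. Its budget error is at most:*

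- *$11$ when $d=2$;*
- *$\min\{19\,n^{1/2-1/d},\ 45\,B^{1/2-1/d}\}$ when $d\ge3$;*
- *$\sqrt{14}$ times the root mean square error of any safe design for the same costs, when all $p_i=1/2$.*

### 4.4 Negative Correlation of Every Order

Swap rounding satisfies (1) for all sets, which is the property behind its Chernoff bounds. Using Lemma 1 with a larger $r$ gives (1) up to order $r$, with error $C\sqrt r\,n^{1/2-1/d}$. For $d\ge3$, a different construction removes the dependence on $r$.

**Theorem 3 (All Orders).** *For every $(p,c)$, there is a design satisfying (1) for all $S$ whose budget error is at most $Cn^{1/2-1/d}$ if $d\ge3$, and at most $C\log n$ if $d=2$.*

We tilt the signs of $m$ pairs by a smooth, compactly supported function of their error. The function has zero expected Hessian and a negative quartic term. As a result, the probability of any pattern on $s$ signs rises by a relative amount of at most a small multiple of $(s/m)^2$. Redrawing the assignments within two randomly chosen pairs supplies enough negative correlation to cancel this increase.

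## 5 The Limits of Swap Rounding

### 5.1 Covariate-Ordered Swap Rounding

Yamin et al. order the units along a shortest path through their covariates. When the covariates are the costs, the length of that path bounds the budget error. In the worst case, no order has a better rate.

**Proposition 3 (Fixed Orders).** *Ordered swap rounding along a shortest Hamiltonian path through the $c_i$ has budget error at most $16n^{1-1/d}$. For $p_i=1/2$ and the costs of (G2), every order has budget error at least $n^{1-1/d}/(6\sqrt d)$.*

Randomizing the order does not help, since it only enlarges the support.

### 5.2 Adaptive Swap Rounding

An adaptive rule can choose a pair whose cost difference is nearly perpendicular to the current error. Neither outcome of that swap increases the error much. The price is that such a pair may be far apart.

Costs placed on parallel lines make this tradeoff unavoidable. A swap within a line can always push the error along the line. A swap between lines increases the expected squared error across the lines.

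**Theorem 4 (Adaptive Swaps).** *Let $d\ge2$ and $\gamma=1/2-1/(2d)$. For every $(p,c)$, some adaptive rule using full swaps has budget error at most $66n^\gamma$. For even $n$ and $p_i=1/2$, there are costs for which every swap process has budget error at least $n^\gamma/64$.*

## 6 Discussion

The guarantees of Yamin et al. are compatible with bounded error in the count and two further budgets, but not three. Swap rounding already fails at two. The constants for safe designs do not depend on $d$, so once $d\ge\log n$ the worst-case error is of order $\sqrt n$.

The lower bound for safe designs concerns the exact variance guarantee. It does not apply to designs that accept some variance inflation. Two questions remain about Theorem 3. We do not know whether the logarithm for $d=2$ is necessary, and we have proved existence without giving an efficient sampler.

## References

- P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM Journal on Computing*, 2011.
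- R. Boppana, J. Håstad, C. H. Lee and E. Viola. Bounded independence versus symmetric tests. *ACM Transactions on Computation Theory*, 2019.
- C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- M. Cytrynbaum. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.
- J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 2004.
- B. Doerr. Generating randomized roundings with cardinality constraints and derandomizations. *STACS*, 2006.
- J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards B*, 1965.
- D. Harris, T. Pensyl, A. Srinivasan and K. Trinh. Dependent randomized rounding for clustering and partition systems with knapsack constraints. *Journal of Machine Learning Research*, 2022.
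- C. Harshaw, F. Sävje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 2024.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.
- K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. *Annals of Statistics*, 2012.
- D. J. Newman. *A Problem Seminar*. Springer, 1982.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 1977.
- A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.
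- K. Yamin, E. Kennedy and B. Wilder. Dependent randomized rounding for budget constrained experimental design. *UAI*, 2025. arXiv:2506.12677.

# Supplementary Material

## A Geometric Facts

For (G1), let $h\le2$ be the minimum distance. The open balls of radius $h/2$ around the points are disjoint and lie in the ball of radius 2. Hence $m(h/2)^k\le2^k$.

For (G2), take a maximal set with mutual distances at least $h=m^{-1/k}$. Balls of radius $h$ around its points cover the unit ball, so it has at least $h^{-k}=m$ points.

For (G3) with $d\ge3$, repeatedly match and remove a closest pair. By (G1), the cost is at most
$$\sum_{j=2,4,\dots,|U|}16j^{-2/d}\le8\int_0^{|U|}x^{-2/d}\,dx\le24|U|^{1-2/d}.$$
For $d=2$, we use the fact that every finite set in the unit square has a tour whose squared edge lengths sum to at most 4 (Newman, 1982). In $[-1,1]^2$ the bound is 16. A tour of even length splits into two perfect matchings, and one of them costs at most 8.

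## B Proofs for the Optimal Safe Design

### B.1 Proof of Lemma 1

Let $\sigma^2=\sum_t|v_t|^2$, which we may assume is positive. We use two published facts about uniform $z\in\{\pm1\}^m$.

- For all $x>0$, $\Pr(|\sum_tz_tv_t|\ge x\sigma)\le2e^{-x^2/2}$ (Pinelis, 1994, Theorem 3.5).
- A nonconstant function $f$ of degree at most $r$ satisfies $\Pr(f>\mathbb Ef)\ge e^{-2r}/4$ (O'Donnell, 2014, Theorem 9.24).

Let $G$ be the set of sign vectors satisfying the bound in the lemma. The first fact gives $\Pr(z\notin G)\le2e^{-2r-3}\le e^{-2r}/8$. So every nonzero, mean-zero $f$ of degree at most $r$ satisfies
$$\Pr(z\in G,\ f(z)>0)\ge e^{-2r}/8.\tag{3}$$

Let $\Gamma(z)=(\prod_{t\in T}z_t)_{1\le|T|\le r}$. If 0 were outside the convex hull of $\Gamma(G)$, a separating hyperplane would give such an $f$ that is negative throughout $G$. This contradicts (3). Hence some law on $G$ has $\mathbb E\Gamma(z)=0$, which says that the signs are uniform and $r$-wise independent.

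For $r=2$, the sets in (3) are halfspaces in the $O(m^2)$ coordinates of $\Gamma$, intersected with the fixed set $G$. Their VC dimension is therefore $O(m^2)$. By the ε-net theorem (Haussler and Welzl, 1987), $O(m^2)$ uniform samples meet all these sets with probability at least $1/2$. In that event, the separation argument applies to the sampled points lying in $G$.

A linear program finds a law on those points with $\mathbb E\Gamma=0$, and we resample if it is infeasible. We then draw from the law found. Every such law has the required properties, so their mixture does too. ∎

### B.2 Proof of Theorem 2

**The algorithm is well defined.** The fractional parts in Step 1 sum to an integer, so full swaps can round them. Before stage $l$, the coordinates of $q$ are multiples of $2^{-l}$ in $[0,1]$ with sum $B$. Since $2^lB$ is even, so is $|U_l|$. The stage preserves the sum and moves each coordinate in $U_l$ to an adjacent multiple of $2^{1-l}$. The output is therefore binary with sum $B$.

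**Marginals and correlations.** Step 1 consists of mean-zero swaps on $q$. It preserves means and does not increase the expected products in (1).

Condition on the state before stage $l$, and put $a_{i_t}=(1+z_t)/2$ and $a_{j_t}=(1-z_t)/2$. For $i\in U_l$, the new value $q_i'$ satisfies
$$q_i'=(q_i-2^{-l})+2^{1-l}a_i,\qquad 1-q_i'=(1-q_i-2^{-l})+2^{1-l}(1-a_i).\tag{4}$$
All coefficients here are nonnegative. Suppose $a$ is any design on $U_l$ with marginals $1/2$ that is negatively correlated up to order $r$. Then $\mathbb Eq'=q$. Expanding products in (4) shows, for $|S|\le r$, that
$$\mathbb E\prod_Sq_i'\le\prod_Sq_i,\qquad\mathbb E\prod_S(1-q_i')\le\prod_S(1-q_i).$$

Signs that are $r$-wise independent give such an $a$. Indeed, a set containing a matched pair is never all treated or all untreated. For any other set of $s\le r$ units, each of these events has probability $2^{-s}$. Iterating over the stages proves (1) up to order $r$. With $r=2$, Proposition 1 shows that the design is safe.

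**Budget error.** Step 1 changes $X$ by at most $n2^{-L}\le1/10$. By Lemma 1,
$$|X(A)|\le\frac1{10}+\sum_{l=1}^L2^{-l}\sqrt{14\,\mu(U_l)}.$$
By (G3), this is at most $0.1+\sqrt{112}<11$ when $d=2$. When $d\ge3$, it is at most $0.1+\sqrt{336}\,n^{1/2-1/d}\le19n^{1/2-1/d}$. Using $|U_l|\le2^lB$ instead gives
$$0.1+\sqrt{336}\,B^{1/2-1/d}\sum_{l\ge1}2^{-l/2}\le45B^{1/2-1/d}.$$

If all $p_i=1/2$, only stage $l=1$ changes anything. The error is then at most $\sqrt{14\,\mu(\{1,\dots,n\})}/2$, and Proposition 2 gives the last claim.

Finally, there are $O(\log n)$ stages, each requiring one minimum-cost matching and one call to Lemma 1. ∎

## C Proof of Theorem 3

**Lemma 2 (Smooth Truncation).** *There is an absolute constant $R$ with the following property. Let $m\ge2$ and $|v_1|,\dots,|v_m|\le m^{-1/2}$. Some law on $\{\pm1\}^m$, invariant under $z\mapsto-z$, has $|\sum_tz_tv_t|\le2R$ always and satisfies*
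$$\Pr(z_T=\zeta)\le2^{-s}\left(1+\frac{s(s-1)}{3m(m-1)}\right)\tag{5}$$
*for every set $T$ of size $s$ and every pattern $\zeta$.*

*Proof.* Expectations in this proof refer to independent uniform signs. Derivatives are measured in operator norm, constants $C$ do not depend on $R$, $m$ or $d$, and $R$ is taken sufficiently large. Put $W=\sum_tz_tv_t$. A sum $V$ of $s$ of these terms satisfies
$$\mathbb E|V|^2\le s/m,\qquad\mathbb E|V|^4\le3(s/m)^2.$$

**Step 1: The density.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. Let $\kappa=R^{-4}/32$. For a symmetric matrix $H$ with $\|H\|\le7$, define
$$g_H(x)=1+\kappa(x^\top Hx-|x|^4),\qquad\varphi_H(x)=\psi(|x|^2/R^2)\,g_H(x),\qquad b_H=g_H-\varphi_H.$$
On $|x|\le2R$ we have $g_H\ge1/2-7/(8R^2)\ge0$. So $\varphi_H$ is even, nonnegative and supported in that ball.

On the same ball, the $j$th derivatives of both factors of $\varphi_H$ are at most $CR^{-j}$ for $j\le4$. Consequently $\|\nabla^4\varphi_H\|\le C\kappa$ and $\|\nabla^4b_H\|\le C\kappa$ everywhere. Since $b_H$ vanishes on $|x|\le R$, Taylor's theorem gives
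$$\|\nabla^2b_H(x)\|\le C\kappa|x|^2\mathbf 1\{|x|\ge R\}\le C\kappa|x|^4/R^2.$$

Let $N=\mathbb E[4|W|^2I+8WW^\top]$, so that $\|N\|\le12$. Then
$$\mathbb E\nabla^2\varphi_H(W)=\kappa(2H-N)-\mathbb E\nabla^2b_H(W).$$
The continuous map $H\mapsto N/2+\mathbb E\nabla^2b_H(W)/(2\kappa)$ has values of norm at most $6+C/R^2\le7$. By Brouwer's theorem it has a fixed point. We fix this $H$ and drop the subscript, so that
$$\mathbb E\nabla^2\varphi(W)=0.\tag{6}$$

Our law has density $\varphi(W)/Z$ with respect to the uniform law, where $Z=\mathbb E\varphi(W)$. Taylor's theorem at zero gives $\varphi(x)\ge1-C\kappa(|x|^2+|x|^4)$, and hence $Z\ge1-C\kappa$. The law is symmetric, which proves (5) for $s\le1$.

**Step 2: Conditioning.** Fix $T$ with $s\ge2$, and put
$$\alpha=s/m,\qquad V=\sum_{t\in T}z_tv_t,\qquad W'=W-V,\qquad F(y)=\mathbb E\varphi(W'+y).$$
Under the new law, a pattern $\zeta$ has probability $2^{-s}F(y)/Z$, where $y=\sum_{t\in T}\zeta_tv_t$.

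The function $F$ is even, so its odd derivatives vanish at zero. It also satisfies $\|\nabla^4F\|\le C\kappa$. Equation (6) says that $\mathbb E\nabla^2F(V)=0$, and Taylor's theorem then gives $\|\nabla^2F(0)\|\le C\kappa\alpha$. It follows that
$$Z=\mathbb EF(V)\ge F(0)-C\kappa\alpha^2.\tag{7}$$

**Step 3: Small shifts.** Let $|y|\le R/2$ and $0\le\xi\le1$. The fourth derivative of $b$ at $W'+\xi y$ vanishes unless $|W'|\ge R/2$, an event of probability at most $4/R^2$. Therefore
$$\frac{d^4}{d\xi^4}F(\xi y)\le-24\kappa|y|^4+C\kappa|y|^4/R^2\le-12\kappa|y|^4.$$
Taylor's theorem and (7) give
$$F(y)\le F(0)+C\kappa\alpha|y|^2-\tfrac12\kappa|y|^4\le F(0)+C\kappa\alpha^2\le Z+C\kappa\alpha^2.$$

**Step 4: Large shifts.** We have $\varphi\le1+13\kappa$ everywhere. For $|x|\ge R/4$ we have $g(x)\le1-\kappa|x|^4/2$, so $\varphi(x)\le1-2^{-14}$. If $|y|>R/2$, then $|W'+y|\ge R/4$ with probability at least $1-16/R^2\ge1/2$. Hence
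$$F(y)\le1+13\kappa-2^{-15}\le Z.$$

In both cases, $F(y)/Z\le1+C\kappa\alpha^2\le1+\alpha^2/6$. This implies (5), because $s^2\le2s(s-1)$. ∎

**A design for one batch.** Take $m\ge2$ disjoint pairs whose cost differences have norm at most $2\eta$, where $\eta>0$. Apply Lemma 2 to $v_t=(c_{i_t}-c_{j_t})/(2\eta\sqrt m)$, and treat one unit in each pair according to its sign. Then choose two distinct pairs uniformly, and reassign their four units uniformly among the six ways of treating two.

The budget error is at most $2R\eta\sqrt m+4$. The law is invariant under exchanging treatment and control. So its marginals are $1/2$, and it suffices to check the first inequality in (1). Let $|S|=s$.

Suppose $S$ contains no whole pair. Both redrawn pairs meet $S$ with probability $\theta=s(s-1)/(m(m-1))$. In that case, the two units concerned are both treated with probability $1/6=(2/3)2^{-2}$. If only one redrawn pair meets $S$, the unit concerned is treated with probability $1/2$. Applying (5) to the other units of $S$ gives
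$$\Pr(S\text{ is all treated})\le2^{-s}(1+\theta/3)(1-\theta/3)\le2^{-s}.$$

Suppose instead that $S$ contains a whole pair, and condition on the two redrawn pairs. The probability is zero unless $S$ meets the four redrawn units in exactly that pair and contains no other whole pair. In that case, (5) bounds it by $\frac16\cdot\frac43\cdot2^{-(s-2)}<2^{-s}$.

So the batch satisfies (1) for all $S$. For a batch with $m=1$, a fair coin does the same.

**Combining batches.** Given an even number $k\le n$ of units, remove $\lceil k/4\rceil$ closest pairs in succession. At least $k/2$ units are present at each removal, so by (G1) each pair has length at most $8k^{-1/d}$. This batch has error at most $Ck^{1/2-1/d}$, and at most $k/2$ units remain.

Repeat on the remaining units, drawing the batches independently. The result has marginals $1/2$ and satisfies (1) for all $S$. Its error is at most
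$$D=C\sum_{0\le j\le\log_2n}(n2^{-j})^{1/2-1/d}.$$
This is at most $Cn^{1/2-1/d}$ for $d\ge3$, and at most $C\log n$ for $d=2$.

Finally, use this design as $a$ in (4) at every stage of Algorithm 1. By Appendix B.2, the output has the right count and marginals and satisfies (1) for all $S$. Its error is at most $1/10+\sum_l2^{1-l}D\le1/10+2D$. ∎

## D Proofs for Swap Rounding

### D.1 Proof of Proposition 3

Number the units in the chosen order, and let $E_t=\sum_{i\le t}(A_i-p_i)$. Swaps stay within the first $t$ units until at most one of them is fractional. Afterwards only that coordinate among them can change, so $|E_t|\le1$. Since $E_n=0$, summation by parts gives
$$|X(A)|=\Big|\sum_{t<n}E_t(c_t-c_{t+1})\Big|\le\sum_{t<n}|c_t-c_{t+1}|.$$

To build a short path through $m$ points, delete one member of a closest pair, find a path through the rest, and reinsert the deleted point next to its partner. By (G1), the insertion adds at most $8m^{-1/d}$. The shortest path therefore has length at most $\sum_{m\le n}8m^{-1/d}\le16n^{1-1/d}$.

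If all $p_i=1/2$, consecutive units are paired and every pattern of signs occurs. Put $v_t=(c_{2t-1}-c_{2t})/2$. The budget error $D$ then satisfies $D|u|\ge\sum_t|\langle u,v_t\rangle|$ for all $u$. Averaging over a standard Gaussian $u$ and using (G2) gives
$$D\sqrt d\ge\sqrt{2/\pi}\,\sum_t|v_t|\ge\sqrt{2/\pi}\;\frac{n^{1-1/d}}4\ge\frac{n^{1-1/d}}6.\qquad∎$$

### D.2 Proof of Theorem 4

**Upper bound.** Suppose $m\ge2$ coordinates are fractional, and write $X(q)=|X(q)|u$ with $|u|=1$. Let $k=\lceil m^\gamma\rceil$, so that $2\le k\le m$ and $k\le2m^\gamma$.

Sort the fractional units by $\langle u,c_i\rangle$, and form $\lfloor m/k\rfloor\ge m/(2k)$ disjoint groups of $k$ consecutive units. In some group these inner products span at most $4k/m\le8m^{\gamma-1}$. By (G1), two members of that group have projections on $u^\perp$ within distance $4k^{-1/(d-1)}\le4m^{-1/(2d)}$. Their cost difference $v$ satisfies
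$$|\langle u,v\rangle|\le8m^{\gamma-1},\qquad|v|^2\le48m^{2\gamma-1}.$$

Make a full swap on this pair. Since $|\delta|\le1$, either outcome increases $|X|^2$ by at most $16|X|m^{\gamma-1}+48m^{2\gamma-1}$. The number $m$ decreases at every step. Let $D$ be the largest value of $|X|$ along a run. Summing over $m$ and using $\gamma\ge1/4$ gives
$$D^2\le64Dn^\gamma+96n^{2\gamma},$$
and hence $D\le66n^\gamma$.

**Lower bound.** Let $K=\lceil n^\gamma\rceil$ and $J=\lceil n/K\rceil$, so that $K\le2n^\gamma$ and $J\le2n^{1-\gamma}$. By (G2), choose $y_1,\dots,y_K$ in the unit ball of $\mathbb R^{d-1}$ with mutual distances at least $K^{-1/(d-1)}$. As costs, take any $n$ of the points
$$\tfrac12\,(j/J,\;y_k),\qquad1\le j\le J,\quad1\le k\le K.$$
These lie on $K$ parallel lines. Two costs on the same line differ by at least $a=n^{\gamma-1}/4$ in the first coordinate. Distinct lines are at distance at least $\ell=n^{-1/(2d)}/4$.

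Suppose a swap process has budget error at most $D$, where $D>0$. Write $X=(X_1,X_\perp)$, and define
$$\lambda=\min\Big\{\frac a2,\frac{\ell^2}{2D}\Big\},\qquad\Psi(q)=X_1(q)+\frac{|X_\perp(q)|^2}{D}+\lambda\sum_iq_i(1-q_i).$$
We claim that every swap has an outcome of positive probability that does not decrease $\Psi$.

- If the two units lie on different lines, the expected change in $\Psi$ is at least $(\ell^2/D-2\lambda)\,\mathbb E\delta^2\ge0$.
- If they lie on the same line, $X_\perp$ is unchanged. Since $\delta$ has mean zero, some outcome increases $X_1$ by at least $a|\delta|$. The sum $\sum_iq_i(1-q_i)$ changes by at most $2|\delta|$. So this outcome changes $\Psi$ by at least $(a-2\lambda)|\delta|\ge0$.

Following these outcomes leads to an assignment $A$ in the support with
$$\frac{\lambda n}4=\Psi(p)\le\Psi(A)\le2D.$$
Thus either $D\ge an/16=n^\gamma/64$, or $D\ge\ell\sqrt n/4=n^\gamma/16$. In both cases $D\ge n^\gamma/64$. ∎
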